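# On the Group Size Needed to Identify a Given Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations from a finite mixture arrive in groups that share a component, groups of size $2m-1$ identify any mixture of $m$ probability measures. This is optimal in the worst case, but most mixtures need far smaller groups. We determine the group size needed by each individual mixture, on any sample space, up to a logarithmic factor. Let $D$ be the least number such that every algebraic variety of dimension $j$ and degree $d$ contains at most $dD^j$ of the components. We show that groups of size $D-1$ are necessary and that groups of size $200D\lceil\log m/\log D\rceil$ are sufficient. Both bounds are sharp up to absolute constants. Thus a mixture needs large groups only when its components crowd onto an algebraic variety. The proof rests on a polynomial interpolation theorem whose bound does not depend on the ambient dimension.

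## 1. Introduction

A finite mixture consists of probability measures $\mu_1,\dots,\mu_m$ and positive weights $w_1,\dots,w_m$. In the grouped sample model, an index $i$ is drawn according to the weights and we observe $n$ independent draws from $\mu_i$. The mixture is identifiable if no other mixture with at most $m$ components gives the group the same law.

Vandermeulen and Scott (2015) proved that $n=2m-1$ always suffices and that $n=2m-2$ can fail. The components in their counterexample lie on a line, as they do in a binomial mixture. They attributed the failure to the geometry of the components taken together, and left the precise connection open. In this paper we identify the geometric quantity that governs the group size of every mixture.

### 1.1 Why the Worst Case Is Not Enough

In topic modeling a group is a document, and in transfer learning it is the sample from one task. The application usually fixes the group size, which can be far below the number of components. The worst-case bound then says nothing. Results for generic mixtures apply in this range, but they give no guarantee for a particular structured mixture. We would like to know which mixtures are lost when the group size is held at $n$.

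### 1.2 How Does Geometry Affect Group Size?

There is a simple obstruction. The law of a group records the polynomial moments of the mixing measure up to degree $n$. On a variety of dimension $j$ and degree $d$, at most $d(n+1)^j$ of these polynomials are linearly independent. If the variety holds more components than that, then even their weights cannot be recovered. The binomial case is $j=d=1$.

Our main result says that, up to a logarithmic factor in $n$, there is no other obstruction. The result is uniform over all sample spaces. For mixtures that need groups of size at least $m^\varepsilon$, the logarithmic factor becomes a constant depending only on $\varepsilon$.

## 2. Related Work

The threshold $2m-1$ appears for binomial mixtures in Blischke (1964) and for finite sample spaces in Rabani et al. (2014). Three observations suffice for linearly independent components (Allman et al., 2009; Vandermeulen and Scott, 2019). Vandermeulen and Saitenmacher (2022) show that $(2m-1)/(k-1)$ observations suffice if every $k$ components are linearly independent. That bound returns to $2m-1$ as soon as three components are collinear. Generic mixtures on a finite space are covered by Chiantini et al. (2017). None of these conditions is close to necessary for an individual mixture.

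The underlying algebraic question is when $m$ points impose independent conditions on polynomials of degree $n$. Results of Cayley–Bacharach type place dependent points on curves when $m$ is at most of order $n^2$ (Bigatti et al., 1994; Picoco, 2022; Banerjee, 2024). The Segre bound (Nagel and Trok, 2020) holds for all $m$, but it counts points on linear subspaces only, and can be off by a power of $m$. The interpolation estimates of Chardin and Philippon (1999) depend on the ambient dimension. For subsets of complete intersections, sharp bounds were conjectured by Eisenbud et al. (1996), and a proof has recently been announced (OpenAI, 2026). We do not use that result. Our theorem concerns arbitrary finite sets and allows $m$ to be exponential in $n$.

We use the method of cutting down log canonical centers, due to Angehrn and Siu (1995) and Helmke (1997), with a multiplicity estimate due to Han (2026). Applied directly, this method gives a bound that grows with the ambient dimension, which for a mixture can be $m-1$. The main new ingredient is a lifting statement, Proposition 15, which removes that dependence. Its proof differentiates with respect to a generic projection, in the spirit of the differentiation in parameters of Ein et al. (1995).

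## 3. Problem Setup

Let $(\Omega,\mathcal F)$ be a measurable space. A *mixture of measures* is $\mathscr P=\sum_{i=1}^m w_i\delta_{\mu_i}$, where the $\mu_i$ are distinct probability measures on $\Omega$ and the $w_i$ are positive and sum to one. We assume $m\ge2$ for the mixture under study. A group of size $n$ has law
$$V_n(\mathscr P)=\sum_{i=1}^m w_i\mu_i^{\times n}.$$

**Definition 1** (Vandermeulen and Scott, 2015, 2019). $\mathscr P$ is *$n$-identifiable* if no other mixture $\mathscr Q$ with at most $m$ components satisfies $V_n(\mathscr Q)=V_n(\mathscr P)$. It is *$n$-determined* if no other mixture, with any number of components, does so.

By marginalization, both properties persist as $n$ increases. Write $n_{\rm id}(\mathscr P)\le n_{\rm det}(\mathscr P)$ for the least group sizes at which they hold.

A *variety* is an irreducible closed complex algebraic set. Its degree is that of its projective closure. We use two standard facts (Heintz, 1983). The degrees of the components of $W\cap\{F=0\}$ sum to at most $\deg W\cdot\deg F$. The closure of a linear image of $W$ has degree at most $\deg W$.

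**Definition 2.** Let $\Gamma\subset\mathbb C^r$ be finite with at least two points. Its *algebraic density* is
$$D(\Gamma)=\max_W\left(\frac{|\Gamma\cap W|}{\deg W}\right)^{1/\dim W},$$
where $W\subset\mathbb C^r$ ranges over varieties of positive dimension. Its *interpolation degree* $\rho(\Gamma)$ is the least $n$ such that every function on $\Gamma$ is the restriction of a polynomial of degree at most $n$.

A line through two points shows that $2\le D(\Gamma)\le|\Gamma|$. The expression being maximized takes only finitely many values that are at least $2$, so the maximum exists.

Given $\mathscr P$, choose events $B_1,\dots,B_r$ such that $\phi(\mu)=(\mu(B_1),\dots,\mu(B_r))$ is injective on the real affine hull of the components. This is possible because the hull has finite dimension. Put $p_i=\phi(\mu_i)$ and $\Gamma=\{p_1,\dots,p_m\}$.

**Lemma 3.** *The numbers $D(\Gamma)$ and $\rho(\Gamma)$ do not depend on the events chosen.*

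*Proof.* Any two choices give sets related by an affine isomorphism of their complex affine hulls. It is therefore enough to show that both numbers can be computed inside the hull $L$ of $\Gamma$. This is clear for $\rho$. Let $D_L$ be the density computed in $L$, and let $W$ be any variety. The components of $W\cap L$ have dimension at most $\dim W$ and total degree at most $\deg W$. Hence $|\Gamma\cap W|\le\deg W\cdot D_L^{\dim W}$. ∎

We write $D(\mathscr P)$ and $\rho(\mathscr P)$ for these numbers, and we say that $\mu_i$ lies on $W$ when $p_i\in W$. For example, collinear components have $D=m$, and $m\ge4$ components on a smooth conic have $D=m/2$.

## 4. Results

Our main theorem bounds the group size on both sides by the algebraic density.

**Theorem 4.** *Let $\mathscr P$ be a mixture with $m\ge2$ components on any measurable space, and let $D=D(\mathscr P)$. Then*
$$D-1\ \le\ n_{\rm id}(\mathscr P)\ \le\ n_{\rm det}(\mathscr P)\ \le\ 200\,D\left\lceil\frac{\log m}{\log D}\right\rceil .$$

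The last factor is at most $\lceil\log_2m\rceil$. It is also at most the dimension of the affine hull of the components, as one sees by taking $W$ to be the hull. In terms of $m$ and $D$, neither bound can be improved by more than a constant factor.

**Theorem 5.** *Let $q\ge2$ and $s\ge1$ be integers, and suppose $\mathcal F$ contains $q^s$ disjoint nonempty events. There are mixtures $\mathscr P_1,\mathscr P_2$, each with $q^s$ components and density $q$, such that $n_{\rm det}(\mathscr P_1)\le2q$ and $n_{\rm id}(\mathscr P_2)\ge s(q-1)$.*

The upper bound in Theorem 4 comes from the following statement, in which the dimension $r$ plays no role.

**Theorem 6.** *Let $D\ge2$ be real and let $s\ge1$ be an integer. Let $\Gamma\subset\mathbb C^r$ have at most $D^s$ points. Suppose that $|\Gamma\cap W|\le\deg W\cdot D^{\dim W}$ for every variety $W$ of dimension less than $s$. Then $\rho(\Gamma)\le100sD-1$.*

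The link between interpolation and identifiability uses only standard arguments.

**Lemma 7.** *Every mixture satisfies $D-1\le\rho\le n_{\rm id}\le n_{\rm det}\le2\rho+2$.*

*Proof.* On a variety $W$ of dimension $j$, the polynomials of degree at most $\rho$ span a space of dimension at most $\deg W\binom{\rho+j}{j}$ (Chardin, 1989). So $|\Gamma\cap W|\le\deg W\cdot(\rho+1)^j$, and $D\le\rho+1$.

Let $n<\rho$. Since $\Gamma$ is real, there is a nonzero real vector $c$ with $\sum_ic_iF(p_i)=0$ whenever $\deg F\le n$. In particular $\sum_i c_i=0$. On the affine hull of the components, the $\mu^{\times n}$-measure of a rectangle is a polynomial in $\phi(\mu)$ of degree at most $n$. Thus $\sum_ic_i\mu_i^{\times n}=0$. Replacing $w$ by $w+\varepsilon c$ for small $\varepsilon$ shows that $\mathscr P$ is not $n$-identifiable.

Finally let $V_{2\rho+2}(\mathscr Q)=V_{2\rho+2}(\mathscr P)$. Add events so that $\phi$ separates the components of both mixtures. Then $F\circ\phi$ has the same integral under $\mathscr P$ and $\mathscr Q$ whenever $\deg F\le2\rho+2$. Choose real polynomials $L_i$ of degree at most $\rho$ that equal $1$ at $p_i$ and $0$ on the rest of $\Gamma$. The polynomial
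$$\Big(1-\sum_iL_i(x)\Big)^2+\sum_iL_i(x)^2\|x-p_i\|^2$$
is nonnegative on $\mathbb R^r$ and vanishes exactly on $\Gamma$. Hence every component of $\mathscr Q$ is some $\mu_i$. Integrating $L_i$ shows that the weights agree. ∎

We record two consequences.

**Corollary 8.** *Let $s\ge2$ be an integer and let $n\ge200s\,m^{1/s}$. If $\mathscr P$ is not $n$-determined, then some variety $W$ of dimension $1\le j<s$ contains at least $\deg W\cdot(n/(200s))^j$ components.*

*Proof.* Theorem 6 and Lemma 7 give $n<n_{\rm det}\le200s\max(D,m^{1/s})$. So $D>n/(200s)\ge m^{1/s}$. A variety attaining $D$ has $D^j\le m$, and hence $j<s$. ∎

The case $s=2$ makes the binomial analogy precise. A mixture that is not identifiable from groups of size $n\ge400\sqrt m$ has at least $dn/400$ components on a one-parameter algebraic family of some degree $d$.

**Corollary 9.** *Suppose that $p_1,\dots,p_m$ are isolated complex solutions of a system of polynomial equations of degree at most $q$, where $q\ge2$. Then $D\le q$ and $n_{\rm det}\le200q\lceil\log_qm\rceil$, however many variables and equations there are.*

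*Proof.* If a variety $W$ of positive dimension meets $\Gamma$, then some equation does not vanish identically on $W$. Intersecting with it and inducting on the dimension gives $|\Gamma\cap W|\le\deg W\cdot q^{\dim W}$. Now apply Theorem 6 and Lemma 7. ∎

## 5. Log Canonical Centers

Interpolating polynomials can be produced from hypersurfaces that are sufficiently singular at the given points. This section collects the facts we need about such singularities.

### 5.1 Overview of Log Canonical Centers

A general reference is Lazarsfeld (2004, Chapters 9 and 10). Let $X=\mathbb P^k\supset\mathbb C^k$. Write $\mathfrak m_y$ for the ideal of a point $y\in\mathbb C^k$ and $I_Z$ for the ideal of a variety $Z$. We identify a variety in $\mathbb C^k$ with its closure in $X$.

Let $\Delta$ be an effective $\mathbb Q$-divisor on $X$, that is, a combination of hypersurfaces with nonnegative rational coefficients. Let $\mathfrak a_i$ be nonzero ideals and let $c_i\ge0$. For a prime divisor $E$ on a smooth birational model $X'\to X$, put $A(E)=1+\operatorname{ord}_EK_{X'/X}$. The *center* of $E$ is its image in $X$. The pair $(\Delta,\prod_i\mathfrak a_i^{c_i})$ is *log canonical* (lc) at $y$ if
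$$A(E)-\operatorname{ord}_E\Delta-\sum_ic_i\operatorname{ord}_E\mathfrak a_i\ \ge\ 0$$
for every $E$ whose center contains $y$. It is *klt* at $y$ if all these inequalities are strict. Both conditions can be checked on the finitely many relevant divisors of one log resolution. The multiplier ideal $\mathcal J(\Delta,\prod_i\mathfrak a_i^{c_i})$ vanishes exactly where the pair is not klt.

Suppose $\Delta$ is lc at $y$. An *lc center through $y$* is the center of a divisor $E$ with $A(E)=\operatorname{ord}_E\Delta$, when that center contains $y$. We use the following published results.

**(F1)** (Kawamata, 1997, Section 1.) If $\Delta$ is lc but not klt at $y$, then one lc center through $y$ is contained in all the others. We denote it by $Z_y(\Delta)$. If $\Delta$ is klt at $y$, we put $Z_y(\Delta)=X$.

**(F2)** (Fujino and Gongyo, 2012, Theorem 7.2.) Near $y$, the variety $Z=Z_y(\Delta)$ is normal and has an effective $\mathbb Q$-divisor $\Theta$ with $(Z,\Theta)$ klt. In particular it has rational singularities and is Cohen–Macaulay there.

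**(F3)** (Fujino and Hashizume, 2023, Theorem 1.2.) Let $Z$ be an lc center through $y$, with normalization $\bar Z$. There are a resolution $f:Z'\to\bar Z$, a nef $\mathbb Q$-divisor $M$ on $Z'$, and an effective $\mathbb Q$-divisor $B$ on $\bar Z$ such that $(K_X+\Delta)|_{\bar Z}\sim_{\mathbb Q}K_{\bar Z}+B+f_*M$. Here $\Delta$ need not be lc everywhere.

Let $H$ be the pullback to $\bar Z$ of the hyperplane at infinity. Since $M+\varepsilon f^*H$ is big for $\varepsilon>0$, it follows that for every rational $\gamma>\deg\Delta$,
$$(\gamma-k-1)H-K_{\bar Z}\ \text{ is }\mathbb Q\text{-linearly equivalent to an effective divisor.}\tag{1}$$

**(F4)** (Jow and Miller, 2008, Corollary 2.) For nonzero ideals and $c,\beta>0$,
$$\mathcal J\big((\mathfrak a_1+\mathfrak a_2)^c\mathfrak b^\beta\big)=\sum_{0\le\lambda\le c}\mathcal J\big(\mathfrak a_1^{c-\lambda}\mathfrak a_2^\lambda\mathfrak b^\beta\big).$$
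A $\mathbb Q$-divisor and a rational power of $\mathfrak m_y$ can both be absorbed into $\mathfrak b^\beta$.

**(F5)** (Nadel vanishing; Lazarsfeld, 2004, Section 9.4.) If $n+k+1>\deg\Delta+1$, then $H^1(X,\mathcal J(\Delta,\mathfrak m_y)\otimes\mathcal O(n))=0$.

### 5.2 Some Results for Log Canonical Centers

The lemmas in this subsection are known or are variants of known results. Their proofs are in the appendix. For $\Delta$ lc at $y$, let
$$b_y(\Delta)=\max\{b\ge0:\ (\Delta,\mathfrak m_y^b)\text{ is lc at }y\}.$$
This rational number measures how far $y$ is from being an lc center. The first lemma is essentially in Helmke (1997).

**Lemma 10.** *Let $\Delta$ be lc at $y$, and let $Z=Z_y(\Delta)$ have dimension $j\ge1$. Then $b_y(\Delta)\le j$. Moreover, let $G\in I_Z+\mathfrak m_y^M$ be a nonzero polynomial and let $c>0$ be rational. If $\Delta'=\Delta+\frac cM\operatorname{div}G$ is lc at $y$, then $b_y(\Delta')\le b_y(\Delta)-c$.*

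Here $\operatorname{div}G$ is the divisor of zeros of $G$, which has degree $\deg G$. The next lemma is a weak form of the multiplicity estimate of Han (2026).

**Lemma 11.** *With $\Delta$, $Z$ and $j$ as in Lemma 10, $\operatorname{mult}_yZ\le(6k/j)^{j/2}$.*

Now let $Z\subset\mathbb C^k$ be any variety of dimension $j\ge1$, and let $S\subset Z$ be finite and nonempty. Define the *cost of cutting $Z$ at $S$* by
$$\alpha(Z,S)=\inf\Big\{\frac{\deg G}{M}:\ M\ge1,\ G\notin I_Z,\ G\in I_Z+\mathfrak m_y^M\text{ for all }y\in S\Big\}.$$

Let $\mathbb K=\mathbb C(Z)$, with coordinate functions $x_1,\dots,x_k$. By a *valuation* we mean the order of vanishing $v$ along a prime divisor on a normal birational model of $Z$. Put
$$v_\infty=\max\big(0,-\min_iv(x_i)\big),\qquad v_y=\min_iv(x_i-y_i).$$
Thus $v_\infty$ is the order of $H$ along $v$. We say that $v$ is *centered at $y$* if $v_y>0$, in which case $v_\infty=0$. Every point of $Z$ is the center of some valuation.

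**Lemma 12.** *(a) $\alpha(Z,S)^j\deg Z\le\sum_{y\in S}\operatorname{mult}_yZ$.*

*(b) Let $g\in\mathbb K$ be nonzero and let $d,M$ be positive integers. Suppose $v(g)\ge-d\,v_\infty$ for every valuation $v$, and $v(g)\ge Mv_y$ whenever $v$ is centered at a point $y\in S$. Then $\alpha(Z,S)\le d/M$.*

## 6. Proofs of Theorems

Fix a finite set $\Gamma\subset\mathbb C^r$ and an integer $k\ge1$. Let $\mathbb F\subset\mathbb C$ be the field generated by the coordinates of the points of $\Gamma$. Let $\pi:\mathbb C^r\to\mathbb C^k$ be a linear map whose entries $\pi_{il}$ are algebraically independent over $\mathbb F$. It is injective on $\Gamma$.

We will work with $\pi(\Gamma)$. The difficulty is that varieties through $\pi(\Gamma)$ need not come from varieties through $\Gamma$. To compare the two, we differentiate with respect to the entries of $\pi$.

Let $Z\subset\mathbb C^k$ be a variety of dimension $j\ge1$. Its generic tangent and normal spaces are
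$$T=\Big\{\xi\in\mathbb K^k:\ \sum_i\partial_iF(x)\,\xi_i=0\text{ for all }F\in I_Z\Big\},\qquad\mathcal N=\mathbb K^k/T.$$
They have dimensions $j$ and $k-j$ over $\mathbb K$. Let $\iota:\mathbb K^k\to\mathcal N$ be the quotient map. For a vector $\xi$, write $v(\xi)=\min_iv(\xi_i)$. The following technical lemma is proved in the appendix.

**Lemma 13.** *Let $\theta$ be a derivation of the field $\mathbb C$ and let $v$ be a valuation. Then $\theta$ extends to a derivation $\tilde\theta$ of $\mathbb K$ with $v(\tilde\theta g)\ge v(g)$ for all $g\in\mathbb K$.*

**Lemma 14.** *For each $l\in\{1,\dots,r\}$ there is a $\mathbb K$-linear map $\nu_l:\mathbb K^k\to\mathcal N$ with the following property. For every $u\in\mathbb C^k$ and every valuation $v$, the class $\nu_l(u)$ has a representative $\xi\in\mathbb K^k$ such that*
$$v(\xi)\ge-v_\infty,\qquad\text{and}\qquad v(\xi-p^{(l)}u)\ge v_y\ \text{ if }v\text{ is centered at }y=\pi p\text{ with }p\in\Gamma.\tag{2}$$
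*Here $p^{(l)}$ is the $l$th coordinate of $p$.*

*Proof.* Extend the derivation $\partial/\partial\pi_{il}$ of $\mathbb F(\pi)$ to a derivation $\theta_{il}$ of $\mathbb C$. Given $u$, let $\theta=\sum_iu_i\theta_{il}$. Then $\theta(\pi p)=p^{(l)}u$ for every $p\in\Gamma$.

Write $F^\theta$ for the result of applying $\theta$ to the coefficients of a polynomial $F$. If $\tilde\theta$ is any extension of $\theta$ to $\mathbb K$, then $\xi=(\tilde\theta x_1,\dots,\tilde\theta x_k)$ satisfies
$$\sum_i\partial_iF(x)\,\xi_i=-F^\theta(x)\qquad\text{for all }F\in I_Z.$$
These equations determine the class of $\xi$ in $\mathcal N$. The class is therefore independent of the extension and $\mathbb C$-linear in $u$. Call it $\nu_l(u)$, and extend $\nu_l$ linearly over $\mathbb K$.

Given $v$, use the extension from Lemma 13. Then $v(\xi_i)\ge v(x_i)\ge-v_\infty$. If $y=\pi p$, then $\xi_i-p^{(l)}u_i=\tilde\theta(x_i-y_i)$, which has order at least $v_y$. ∎

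The next proposition is the central step. It says that a variety through projected points can either be cut cheaply or be lifted to the original space with no increase in degree.

**Proposition 15.** *Let $Z\subset\mathbb C^k$ be a variety of dimension $1\le j\le k-2$ that meets $\pi(\Gamma)$. Suppose (1) holds for a rational $\gamma>0$. Put $S=Z\cap\pi(\Gamma)$ and $a=\lfloor(k-j)/2\rfloor$. Then at least one of the following holds.*

1. *$\alpha(Z,S)\le\gamma/a$.*
2. *Some variety $W\subset\mathbb C^r$ with $\dim W\le j$ and $\deg W\le\deg Z$ contains every $p\in\Gamma$ with $\pi p\in Z$.*

*Proof.* We distinguish two cases.

**Case 1.** Suppose that for some $l$ and some $u_1,\dots,u_a\in\mathbb C^k$, the vectors
$$\iota u_1,\ \nu_lu_1,\ \dots,\ \iota u_a,\ \nu_lu_a\tag{3}$$
are linearly independent in $\mathcal N$. If $k-j$ is odd, complete them to a basis with the class of one more constant vector.

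Choose representatives of this basis, using the constant vectors themselves where possible, and form the $k\times(k-j)$ matrix $\Xi$ with these columns. Contract $dx_1\wedge\dots\wedge dx_k$ with the columns and restrict to $T$. This gives a nonzero rational $j$-form on $Z$,
$$\omega=\sum_{|I|=j}\pm\,\Xi_I\,dx_I,$$
where $\Xi_I$ is the minor on the rows outside $I$. The form does not depend on the representatives, since an alternating form vanishes on any $j+1$ vectors of $T$.

Given a valuation $v$, choose representatives as in (2). Only $a$ columns are nonconstant, so $v(\Xi_I)\ge-av_\infty$. Suppose $v$ is centered at $y=\pi p$. For each $i$, subtract $p^{(l)}$ times the column $u_i$ from the column representing $\nu_lu_i$. This leaves the minors unchanged and produces $a$ columns of order at least $v_y$. Hence $v(\Xi_I)\ge av_y$.

By (1) there are an integer $M\ge1$ with $M\gamma\in\mathbb Z$ and a nonzero rational $M$-canonical form $\eta$ on $\bar Z$ with
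$$\operatorname{div}\eta\le M(\gamma-k-1)H.$$
Each $dx_I$ comes from a section of $\Omega^j_X(j+1)$. So the function $h_I=(dx_I)^M/\eta$ has poles bounded by the Cartier divisor $M(\gamma-k+j)H$. Therefore $v(h_I)\ge-M(\gamma-k+j)v_\infty$ for every $v$.

Let $g=\omega^M/\eta$, a nonzero element of $\mathbb K$. Given $v$, choose $J$ with $dx_J\ne0$ and $v(dx_I/dx_J)\ge0$ for all $I$. Then
$$g=\Big(\sum_I\pm\,\Xi_I\frac{dx_I}{dx_J}\Big)^Mh_J .$$
It follows that
$$v(g)\ge-M(a+\gamma-k+j)v_\infty\ge-M\gamma v_\infty,$$
and that $v(g)\ge Mav_y$ when $v$ is centered at $y\in S$. Lemma 12(b) gives the first alternative.

**Case 2.** Suppose the vectors (3) are dependent for every $l$ and all $u_1,\dots,u_a\in\mathbb C^k$. Dependence is expressed by polynomial equations in the $u_i$, and $\mathbb C$ is infinite. So the vectors are also dependent for all $u_1,\dots,u_a\in\mathbb K^k$.

Fix $l$. Choose an independent family $\iota u_1,\nu_lu_1,\dots,\iota u_{a'},\nu_lu_{a'}$, with $u_i\in\mathbb K^k$ and $a'\ge0$ maximal, and let $U$ be its span. Since $a'<a$, the space $\mathcal N/U$ has dimension at least $2$. By maximality, $\iota u$ and $\nu_lu$ are dependent in $\mathcal N/U$ for every $u$.

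Working in $\mathcal N/U$, write $\nu_lu=z(u)\,\iota u$ whenever $\iota u\ne0$. If $\iota u$ and $\iota u'$ are independent, then linearity gives $z(u)=z(u+u')=z(u')$. Since the dimension is at least $2$, it follows that $z(u)$ does not depend on $u$. Thus there is $z_l\in\mathbb K$ with
$$\nu_l\equiv z_l\,\iota\pmod U .$$

Choose a nonzero linear functional on $\mathcal N/U$, and write its pullback to $\mathbb K^k$ as $\xi\mapsto\sum_t\lambda_t\xi_t$. Given $v$, choose $i$ with $v(\lambda_i)$ minimal. Let $e_i$ be the $i$th coordinate vector, and let $\xi$ represent $\nu_l(e_i)$ as in (2). Then
$$z_l=\sum_t\frac{\lambda_t}{\lambda_i}\,\xi_t,\qquad z_l-p^{(l)}=\sum_t\frac{\lambda_t}{\lambda_i}\,(\xi-p^{(l)}e_i)_t .$$
Therefore
$$v(z_l)\ge-v_\infty,\qquad\text{and}\qquad v(z_l-p^{(l)})>0\ \text{ if }v\text{ is centered at }\pi p.\tag{4}$$

Do this for every $l$, and let $\tilde Z\subset\mathbb C^{k+r}$ be the variety with generic point $(x,z)$. By (4), the functions $1,x_1,\dots,x_k,z_1,\dots,z_r$ are sections of $\mathcal O_{\bar Z}(H)$. The first $k+1$ of them have no common zero and already define a birational map. Hence $\deg\tilde Z=H^j=\deg Z$.

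If $\pi p\in Z$, take a valuation centered at $\pi p$. By (4), $(x,z)$ reduces to $(\pi p,p)$ at this valuation, so $(\pi p,p)\in\tilde Z$. The closure of the projection of $\tilde Z$ to $\mathbb C^r$ is the required $W$. ∎

**Proof of Theorem 6.** Put $n=\lfloor100sD\rfloor-1$. We show that, for nonempty $\Gamma$, some polynomial of degree at most $n$ vanishes at all but exactly one point of $\Gamma$. The hypotheses pass to subsets, so the same then holds for every nonempty subset. No subset can therefore be the support of a linear dependence among the evaluations in degree $n$, and $\rho(\Gamma)\le n$ follows.

Take $k=20s$ and $\pi$ as above. For an effective $\mathbb Q$-divisor $\Delta$ on $X=\mathbb P^k$, call a point of $\pi(\Gamma)$ *active* if $\Delta$ is lc there. Let $j(\Delta)$ and $b(\Delta)$ be the maxima of $\dim Z_y(\Delta)$ and $b_y(\Delta)$ over the active points. Call $\Delta$ *admissible* if it has an active point and
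$$\deg\Delta+5D\sqrt{k\,b(\Delta)}<5Dk+1.\tag{5}$$
The zero divisor is admissible, since $b(0)=k$. We will lower $j(\Delta)$ to zero while keeping $\Delta$ admissible.

*Step 1: reducing to one center.* Let $\Delta$ be admissible, and let $Z$ be one of the $Z_y(\Delta)$ of largest dimension $j=j(\Delta)$. No other $Z_y(\Delta)$ contains $Z$. If there are others, choose a hypersurface $\Sigma$ that contains all of them but not $Z$, and add $\varepsilon\Sigma$ to $\Delta$ for a small rational $\varepsilon>0$.

Active points with $Z_y\ne Z$ become inactive. If $Z_y=Z$, no lc center through $y$ lies in $\Sigma$, by (F1). So for small $\varepsilon$ the point $y$ stays active with the same lc centers. The number $b(\Delta)$ does not increase, and the strict inequality (5) persists. We may thus assume that $Z_y(\Delta)=Z$ for every $y$ in the active set $S$.

*Step 2: bounding the cost.* Suppose $j\ge1$. We claim that
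$$\alpha(Z,S)<\tfrac52D\sqrt{k/j}.\tag{6}$$
If $|S|\le\deg Z\cdot D^j$, then Lemmas 11 and 12(a) give $\alpha(Z,S)\le D\sqrt{6k/j}$, which implies (6).

Suppose instead that $|S|>\deg Z\cdot D^j$. Since $|S|\le D^s$, we have $j\le s-1$. Thus $Z\ne X$ is an lc center, and $a=\lfloor(k-j)/2\rfloor\ge19s/2$. By (5) and (F3), condition (1) holds for some positive rational $\gamma<100sD+1$. The second alternative of Proposition 15 is impossible, since it would give
$$|S|\le|\Gamma\cap W|\le\deg W\cdot D^{\dim W}\le\deg Z\cdot D^j .$$
So the first alternative holds. Since $k/j>20$,
$$\alpha(Z,S)\le\alpha(Z,Z\cap\pi(\Gamma))\le\frac{100sD+1}{19s/2}<11D<\tfrac52D\sqrt{k/j}.$$

*Step 3: cutting.* Choose $G$ and $M$ as in the definition of $\alpha(Z,S)$, with $\deg G/M<\frac52D\sqrt{k/j}$. For $y\in S$, let $c_y$ be the largest $c$ such that $\Delta+\frac cM\operatorname{div}G$ is lc at $y$. It is finite because $G(y)=0$. It is positive because $G$ does not vanish identically on any lc center through $y$, and it is rational. Put
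$$c=\max_{y\in S}c_y,\qquad\Delta'=\Delta+\frac cM\operatorname{div}G .$$

The active points of $\Delta'$ are the $y\in S$ with $c_y=c$. Through each of them passes an lc center of $\Delta'$ contained in $\{G=0\}$. Also $Z$ remains an lc center, unless $Z=X$. Hence $Z_y(\Delta')\subset Z\cap\{G=0\}$, and $j(\Delta')<j$.

Write $b=b(\Delta)$ and $b'=b(\Delta')$. Lemma 10 gives $0<c\le b-b'$ and $b\le j$. Therefore
$$\deg\Delta'-\deg\Delta\le(b-b')\cdot\tfrac52D\sqrt{k/b}\le5D\sqrt k\,\big(\sqrt b-\sqrt{b'}\big),$$
and $\Delta'$ is admissible.

*Step 4: interpolating.* After at most $k$ cuts and a last use of Step 1, we have an admissible $\Delta$ with exactly one active point $y$, and $\{y\}$ is an lc center. Let $E$ have center $y$ and satisfy $A(E)=\operatorname{ord}_E\Delta$. For a small rational $\varepsilon>0$, put $\mathcal J=\mathcal J((1-\varepsilon)\Delta,\mathfrak m_y)$.

This ideal vanishes at the inactive points, where $(1-\varepsilon)\Delta$ is still not lc. It vanishes at $y$, because $\varepsilon A(E)-\operatorname{ord}_E\mathfrak m_y\le0$. It is trivial on a punctured neighborhood of $y$, where $(1-\varepsilon)\Delta$ is klt. So its zero scheme contains $\pi(\Gamma)$ and has $y$ as an isolated point.

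By (5), $\deg\Delta+1<100sD+2<n+k+1$. By (F5), every section of $\mathcal O(n)$ on this zero scheme extends to $X$. Hence some polynomial of degree at most $n$ is nonzero at $y$ and vanishes on the rest of $\pi(\Gamma)$. Composing it with $\pi$ finishes the proof. ∎

**Proof of Theorem 4.** Apply Theorem 6 with $s=\lceil\log m/\log D\rceil$. This gives $2\rho+2\le200sD$, and Lemma 7 gives the stated inequalities. ∎

**Proof of Theorem 5.** Any finite subset of $\mathbb R^r$ is affinely equivalent to a set of probability vectors on $r+1$ points. It can therefore be realized as the set of components of a mixture whenever $\mathcal F$ has $r+1$ disjoint nonempty events. Put $m=q^s$. Both examples below have $r+1\le m$.

For $\mathscr P_1$, take the points $0,e_1,\dots,(q-1)e_1$ and $e_2,\dots,e_{m-q+1}$. On this set the coordinate $x_i$ is the indicator of $e_i$ for $i\ge2$. Polynomials in $x_1$ of degree at most $q-1$ interpolate on the first axis. So $\rho\le q-1$, and Lemma 7 gives $D\le q$ and $n_{\rm det}\le2q$. The first axis shows that $D=q$.

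For $\mathscr P_2$, take the grid $\{0,\dots,q-1\}^s$. It is cut out by equations of degree $q$ and contains $q$ collinear points, so $D=q$ by Corollary 9. The product of the $(q-1)$th finite differences in the $s$ coordinates is a nonzero functional supported on the grid. It annihilates every polynomial of degree less than $s(q-1)$. Hence $n_{\rm id}\ge\rho\ge s(q-1)$. ∎

### 6.1 Discussion of the Proof of Theorem 6

The proof does not claim that a generic projection preserves algebraic density. It only lifts the varieties that arise as lc centers, whose canonical class is controlled by (1). For such a variety the determinant of the normal space has degree of order $kD$. If the variety does not lift, this determinant vanishes to order about $k/2$ at the projected points. The two factors of $k$ cancel, and the cost of cutting is of order $D$.

The square root in (6) is used twice. Its growth for small $j$ absorbs the constant lost in Proposition 15. Its integrability near $j=0$ keeps the total degree linear in $k$, and Theorem 5 shows that this is the right order.

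## 7. Conclusion

The group size needed to identify a mixture equals the algebraic density of its components, up to a factor of order $\log m/\log D$, and this factor cannot be removed. The result requires no assumption on the components or on the sample space. It also holds against competing mixtures with any number of components. We have not optimized the constant $200$, and for collinear components the bound $2m-1$ is better. The number of groups needed to estimate a given mixture at these group sizes is a separate question.

## References

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

U. Angehrn and Y.-T. Siu. Effective freeness and point separation for adjoint bundles. *Invent. Math.* 122, 1995.

I. Banerjee. Error terms for the motives of discriminant complements and a Cayley–Bacharach theorem. arXiv:2403.07272, 2024.

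A. Bigatti, A. Geramita, and J. Migliore. Geometric consequences of extremal behavior in a theorem of Macaulay. *Trans. Amer. Math. Soc.* 346, 1994.

W. Blischke. Estimating the parameters of mixtures of binomial distributions. *J. Amer. Statist. Assoc.* 59, 1964.

M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France* 117, 1989.

M. Chardin and P. Philippon. Régularité et interpolation. *J. Algebraic Geom.* 8, 1999.

L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* 369, 2017.

L. Ein, O. Küchle, and R. Lazarsfeld. Local positivity of ample line bundles. *J. Differential Geom.* 42, 1995.

D. Eisenbud, M. Green, and J. Harris. Cayley–Bacharach theorems and conjectures. *Bull. Amer. Math. Soc.* 33, 1996.

O. Fujino and Y. Gongyo. On canonical bundle formulas and subadjunctions. *Michigan Math. J.* 61, 2012. arXiv:1009.3996.

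O. Fujino and K. Hashizume. Adjunction and inversion of adjunction. *Nagoya Math. J.* 249, 2023. arXiv:2105.14531.

J. Han. A linear bound for Fujita's freeness conjecture. arXiv:2609.01574, 2026.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

S. Helmke. On Fujita's conjecture. *Duke Math. J.* 88, 1997.

C. Huneke and I. Swanson. *Integral Closure of Ideals, Rings, and Modules.* Cambridge University Press, 2006.

S.-Y. Jow and E. Miller. Multiplier ideals of sums via cellular resolutions. *Math. Res. Lett.* 15, 2008. arXiv:math/0703299.

Y. Kawamata. On Fujita's freeness conjecture for 3-folds and 4-folds. *Math. Ann.* 308, 1997.

R. Lazarsfeld. *Positivity in Algebraic Geometry II.* Springer, 2004.

U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 20, 2020.

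OpenAI. Commuting division-coefficient forms and the Artinian Eisenbud–Green–Harris conjecture. Preprint, github.com/openai/math, 2026.

N. Picoco. Geometry of points satisfying Cayley–Bacharach conditions and applications. arXiv:2201.01665, 2022.

Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

R. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.

R. Vandermeulen and C. Scott. On the identifiability of mixture models from grouped samples. arXiv preprint, 2015.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.

## Appendix A. Additional Proofs

**Proof of Lemma 10.** We first show that, for a nonzero ideal $\mathfrak a$, a rational $b\ge0$ and $c>0$,
$$(\Delta,\mathfrak m_y^b(\mathfrak a+I_Z)^c)\text{ is lc at }y\quad\Longrightarrow\quad(\Delta,\mathfrak m_y^b\mathfrak a^c)\text{ is lc at }y.\tag{7}$$
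This is trivial if $Z=X$. Otherwise let $E$ have center $Z$ and satisfy $A(E)=\operatorname{ord}_E\Delta$.

For $0<t<1$, the pair $(t\Delta,\mathfrak m_y^{tb}(\mathfrak a+I_Z)^{tc})$ is klt at $y$, so its multiplier ideal is trivial there. One of the summands in (F4) must then be trivial at $y$. That is, $(t\Delta,\mathfrak m_y^{tb}\mathfrak a^{tc-\lambda}I_Z^\lambda)$ is klt at $y$ for some $\lambda\in[0,tc]$. Testing this on $E$ gives $\lambda<(1-t)A(E)$. Dropping the factor $I_Z^\lambda$ and letting $t\to1$ proves (7).

For the first claim of the lemma, put $b=b_y(\Delta)$, which we may assume is positive. Let $\mathfrak q$ be generated by $j$ general affine functions vanishing at $y$. They generate a reduction of the maximal ideal of $\mathcal O_{Z,y}$. So there is $N_0$ such that $\mathfrak m_y^{N+N_0}\subset\mathfrak q^N+I_Z$ near $y$ for all $N$. Then $(\Delta,(\mathfrak q^N+I_Z)^{b/(N+N_0)})$ is lc at $y$, and by (7) so is $(\Delta,\mathfrak q^{bN/(N+N_0)})$. Testing on the blowup of the linear space defined by $\mathfrak q$ gives $bN/(N+N_0)\le j$. Hence $b\le j$.

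For the second claim, put $b'=b_y(\Delta')$. Since $G\in\mathfrak m_y^M+I_Z$, the pair $(\Delta,\mathfrak m_y^{b'}(\mathfrak m_y^M+I_Z)^{c/M})$ is lc at $y$. By (7), so is $(\Delta,\mathfrak m_y^{b'+c})$. ∎

**Proof of Lemma 11.** We may assume $Z\ne X$. Put $h=\operatorname{mult}_yZ$ and take general affine coordinates centered at $y$. The germ $\varphi=(x_1,\dots,x_j):(Z,y)\to(\mathbb C^j,0)$ is finite of degree $h$. The preimages $\zeta_1,\dots,\zeta_h$ of a point $t$ near $0$ satisfy $|\zeta_i|=O(|t|)$.

By (F2), the analytic local ring of $Z$ at $y$ is normal and is free over $\mathbb C\{x_1,\dots,x_j\}$. By Nakayama's lemma it has a basis of distinct monomials $g_1,\dots,g_h$ in $x_{j+1},\dots,x_k$. Let $R$ be the ramification divisor of $\varphi$, which is the divisor of $dx_1\wedge\dots\wedge dx_j$ on $Z$. The discriminant $\det(g_a(\zeta_i))^2$ is a holomorphic function of $t$ with divisor $\varphi_*R$. Hence
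$$\operatorname{mult}_0\varphi_*R\ge2\sum_a\deg g_a.\tag{8}$$

With $\Theta$ as in (F2), the effective divisor $R+\Theta$ is $\mathbb Q$-Cartier. Write $N(R+\Theta)=\operatorname{div}f$ near $y$, with $f$ regular. The klt condition says that $|f|^{-2/N}|dx_1\wedge\dots\wedge dx_j|^2$ is integrable on $Z$ near $y$. So $\sum_i|f(\zeta_i)|^{-2/N}$ is integrable near $0\in\mathbb C^j$.

Let $U(t)=\prod_if(\zeta_i)$. By the arithmetic–geometric mean inequality, $|U|^{-2/(Nh)}$ is also integrable near $0$. This forces $\operatorname{ord}_0U<jNh$. Since $\operatorname{div}U=N\varphi_*(R+\Theta)\ge N\varphi_*R$, inequality (8) shows that the average degree of the $g_a$ is less than $j/2$.

Put $\tau=j/(2k)$. The $g_a$ are distinct monomials in $k-j$ variables, so the same mean inequality gives
$$h\,\tau^{j/2}\le\sum_a\tau^{\deg g_a}\le(1-\tau)^{-(k-j)}\le\exp\frac{(k-j)\tau}{1-\tau}\le e^{j/2}.$$
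Thus $h\le(2ek/j)^{j/2}\le(6k/j)^{j/2}$. ∎

**Proof of Lemma 12.** (a) Fix $t>0$ and let $M\to\infty$. Modulo $I_Z$, the polynomials of degree at most $tM$ form a space of dimension $(t^j\deg Z+o(1))M^j/j!$. Membership in $I_Z+\mathfrak m_y^M$ imposes at most $(\operatorname{mult}_yZ+o(1))M^j/j!$ linear conditions. So a suitable $G$ exists for large $M$ whenever $t^j\deg Z>\sum_{y\in S}\operatorname{mult}_yZ$.

(b) The first hypothesis gives $g\in H^0(\bar Z,dH)$. The graded ring $\bigoplus_{t\ge0}H^0(\bar Z,tH)$ is finite over the homogeneous coordinate ring of $Z$ and has the same fraction field. Its conductor therefore contains a nonzero homogeneous element. So there are a polynomial $G_0\notin I_Z$ and an integer $d_0$ such that, for every $N\ge1$, the function $G_0g^N$ is the restriction of a polynomial $G_N\notin I_Z$ of degree at most $Nd+d_0$.

Let $y\in S$. We have $v(G_N)\ge NMv_y$ for every valuation centered at $y$, and these include the Rees valuations of $\mathfrak m_y\mathcal O_{Z,y}$. Hence $G_N$ lies in the integral closure of $\mathfrak m_y^{NM}\mathcal O_{Z,y}$. By Rees's theorem, this closure is contained in $\mathfrak m_y^{NM-N_0}\mathcal O_{Z,y}$, with $N_0$ independent of $N$ and of $y\in S$ (Huneke and Swanson, 2006, Theorem 9.1.2 and Chapter 10). Thus $G_N\in I_Z+\mathfrak m_y^{NM-N_0}$ for large $N$, and
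$$\alpha(Z,S)\le\lim_{N\to\infty}\frac{Nd+d_0}{NM-N_0}=\frac dM .\qquad∎$$

**Proof of Lemma 13.** Choose a uniformizer $t$ for $v$. Choose $t_2,\dots,t_j$ in the valuation ring whose residues form a transcendence basis of the residue field over $\mathbb C$. Then $\mathbb K$ is a finite extension of $\mathbb C(t,t_2,\dots,t_j)$. So $\theta$ has a unique extension $\tilde\theta$ to $\mathbb K$ that annihilates $t,t_2,\dots,t_j$.

The completion of $\mathbb K$ at $v$ is a Laurent series field $\kappa((t))$, where $\kappa$ is a finite extension of $\mathbb C(t_2,\dots,t_j)$. Extend $\theta$ to $\kappa$ so that it annihilates $t_2,\dots,t_j$, and let it act on Laurent series coefficient by coefficient. This derivation never lowers the order in $t$. It agrees with $\tilde\theta$ on $\mathbb C(t,t_2,\dots,t_j)$, and hence on the finite separable extension $\mathbb K$. ∎
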